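# Polynomial-Time Uncertain Models: Dirichlet Process Gaussian Mixtures with Bounded Means on Light-Tailed Scalar Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with limited training data can classify a common source by combining uncertain likelihood ratios. Each ratio consists of three marginal likelihoods. These have closed forms for conjugate families, but for mixtures they are sums of exponentially many terms. We give deterministic algorithms that avoid this growth.

The main result concerns a Dirichlet process mixture of unit-variance Gaussians on the line, with fixed concentration and a uniform or truncated Gaussian base measure on a fixed interval. The marginal likelihood of $n$ points in $[-X,X]$ is computed to relative error $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$ and $\exp(X^{3/2})$. This is polynomial time for sub-Gaussian data, whether or not the model is correct.

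For a model with $k$ parameters in a box, whose log-likelihood and log-prior are analytic with bound $\rho$, the time is $n(k\rho\log(n/\varepsilon))^{O(k)}$. This is nearly linear for a multivariate Gaussian mixture of fixed size with bounded parameters and light-tailed data. Under moment conditions and uniqueness of the best-fitting density, the resulting beliefs converge to the geometric mean of the agents' limiting ratios.

## I. Introduction

In non-Bayesian social learning, agents identify the state of the world by averaging beliefs with their neighbors and multiplying by the likelihoods of private observations [1], [2]. The classical theory takes the likelihoods as known. When they must be learned from a finite training set, or *prior evidence*, they can be replaced by an *uncertain likelihood ratio* [3]. This is the Bayes factor for the statement that the evidence and the observations share a distribution.

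Hare, Uribe, Kaplan and Jadbabaie [4] developed this approach for regular families with finitely many sufficient statistics. They note that Gaussian mixtures would be flexible enough for general measurements, but that their conjugate representation grows exponentially with the data. They use histograms instead. In their experiments on mixture data, a single Gaussian confuses two classes, and a histogram needs a carefully chosen grid.

The obstacle is the marginal likelihood. For $K$ components it is a sum over $K^n$ assignments. For a Dirichlet process mixture [5], [6] it is a sum over all partitions of the data. It is usually estimated by simulation [7], [8], and the corresponding two-sample test also relies on approximate inference [9].

Polynomial guarantees are known for asymptotically normal posteriors [10], for fixed components with a log-concave prior on the weights [11], and for a tempered posterior of a symmetric two-component mixture [12]. The Gibbs sampler for Gaussian mixtures can mix exponentially slowly [13]. Grid quadrature and exact expansion [14] take time $n^{O(k)}$ for $k$ parameters. We know of no earlier polynomial-time relative-error guarantee for a Dirichlet process Gaussian mixture.

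This work proves three results.

1. For analytic models on a box, the exponent of $n$ need not grow with the number of parameters (Theorem III.2). The model may be singular or misspecified.
2. The univariate Dirichlet process Gaussian location mixture, with a uniform or truncated Gaussian base measure on a fixed interval, has a deterministic fully polynomial approximation scheme on light-tailed data (Theorem IV.2). The number of components is not truncated.
3. Social learning with these approximations has the same limit as with exact computation, under the conditions of Theorem V.1. For well-specified Dirichlet process mixtures, a nearly parametric amount of evidence suffices (Theorem V.2).

Two ideas drive the proofs. First, after a small perturbation, the moments of a polynomial over a cube obey a linear recurrence whose size does not depend on the order of the moment. Second, the Laplace functional of a gamma process, evaluated at a polynomial, factors over the roots of that polynomial. Taking the roots as coordinates turns the infinite-dimensional integral into polynomially many integrals of the first kind.

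The recurrence adapts known tools: the holonomic gradient method [15], the redundant Picard–Fuchs systems of Novikov and Yakovenko [16], and Griffiths–Dwork reduction with a deformation [17]. It is summed by binary splitting [18]. Polynomial approximation of log-likelihoods appears in [19]. We also use the moment matching of Ghosal and van der Vaart [20], Lindsay's duality for mixture likelihoods [21], and the transform approach to Dirichlet process means [22], [23].

Section II formulates the problem. Sections III and IV treat parametric and nonparametric models, Section V returns to the network, and Section VI concludes. The longer proofs are in the appendices.

**Notation:** We write $G\kappa=\int\kappa\,dG$ and $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. The Euclidean norm is $|\cdot|$, and for functions $\|\cdot\|$ is the supremum norm on $[0,1]$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\operatorname{Log}$ is the principal logarithm. Constants $C$, and those in $O(\cdot)$, depend only on quantities declared fixed.

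## II. Problem Formulation

### A. Classification with Uncertain Models

There are $m$ agents and a finite set $\boldsymbol\Theta$ of hypotheses, of which $\theta^*$ is true. Agent $i$ holds i.i.d. prior evidence $\mathbf r^i_\theta$ from a distribution $Q^i_\theta$ for each $\theta$. It receives i.i.d. observations $\omega^i_1,\omega^i_2,\dots$ from $Q^i=Q^i_{\theta^*}$. All samples are independent.

Each agent has a model $P(\cdot|\phi)$ and a prior $f_0$. The marginal likelihood of $\mathbf x=(x_1,\dots,x_n)$ is
$$Z(\mathbf x)=\int\prod_{j=1}^nP(x_j|\phi)\,f_0(d\phi).$$
The uncertain likelihood ratio and the belief update of [4] are
$$\Lambda^i_\theta(t)=\frac{Z^i(\mathbf r^i_\theta,\boldsymbol\omega^i_{1:t})}{Z^i(\mathbf r^i_\theta)\,Z^i(\boldsymbol\omega^i_{1:t})},\tag{1}$$
$$\mu^i_t(\theta)=\frac{\Lambda^i_\theta(t)}{\Lambda^i_\theta(t-1)}\prod_{j=1}^m\mu^j_{t-1}(\theta)^{[\mathbf A]_{ij}},\qquad \mu^i_0(\theta)=1.\tag{2}$$

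**Assumption 1.** The matrix $\mathbf A$ is doubly stochastic with positive diagonal, and its graph is strongly connected.

### B. The Computational Problem

To run (2), an agent needs a number $\widehat Z$ with $|\widehat Z/Z-1|\le\varepsilon$. An additive guarantee is of no use, since $Z$ is typically exponentially small.

All algorithms below are deterministic, and time counts bit operations. Data can be read to any requested precision, and fixed model constants are rational. In running times we take $n\ge2$ and $\varepsilon\le1/2$.

## III. Parametric Uncertain Models

### A. Integrating the Exponential of a Polynomial

Both algorithms rest on the following proposition, proved in Appendix A.

**Proposition III.1.** *Let $f$ and $p$ be polynomials in $k$ variables of degree less than $D$, whose coefficients are complex rationals of at most $\tau$ bits. Suppose $|f|\le H$ on $[0,1]^k$, and let $D,H,N\ge2$. Then $\int_{[0,1]^k}pe^f$ can be computed with error at most $2^{-N}\int_{[0,1]^k}|pe^f|$ in time*
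$$H\,(D^k\tau N\log H)^{O(1)}.$$

In applications $H$ grows with the amount of data. The exponent of $H$ does not depend on $k$.

### B. Analytic Models

For $\rho\ge2$, call a real function on $[0,1]^k$ *$\rho$-analytic* if it extends holomorphically, with modulus at most $\rho$, to the points of $\mathbb C^k$ whose coordinates are all within $1/\rho$ of $[0,1]$.

**Assumption 2.** The parameter space is $[0,1]^k$, and the prior density is proportional to $e^h$. The functions $h$ and $\log P(x|\cdot)$ are $\rho(x)$-analytic for a known $\rho(x)$. They can be evaluated to $N$ bits in time polynomial in $k$, $\rho(x)$ and $N$.

**Theorem III.2.** *Let Assumption 2 hold and put $\rho=\max_j\rho(x_j)$. For any data, $Z(\mathbf x)$ can be computed to relative error $\varepsilon$ in time $n\,(k\rho\log(n/\varepsilon))^{O(k)}$.*

*Proof.* Interpolate $h+\sum_j\log P(x_j|\cdot)$ on the tensor grid with $q+1$ Chebyshev points per axis. Interpolation along one axis has error at most $Cn\rho^2e^{-q/(C\rho)}$ and operator norm at most $C\log q$ [24, Chs. 8, 15]. The total error is therefore at most
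$$k(C\log q)^k\,n\rho^2e^{-q/(C\rho)}.$$
Take $q=(k\rho\log(n/\varepsilon))^{O(1)}$ and work with $(kq)^{O(1)}$ bits. This gives a polynomial $f$ with rational coefficients and uniform error at most $\varepsilon/20$, in time $n(kq)^{O(k)}$.

Apply Proposition III.1 with $p=1$, $D=kq+1$, $H=(n+1)\rho+1$ and $2^{-N}\le\varepsilon/20$. The integrand is positive, so the error is relative. Repeat the computation without data to normalize the prior, and divide. ∎

Now consider a mixture of $K$ Gaussians in $\mathbb R^d$. Its weights are proportional to $e^{v_c}$, with $v_K=0$. Its means are $\mathbf m_c$ and its precision matrices are $\mathbf U_c^\top\mathbf U_c$, with $\mathbf U_c$ triangular. Restrict all these entries to $[-R,R]$, and the diagonal entries of $\mathbf U_c$ to $[1/R,R]$.

**Corollary III.3.** *Fix $d$ and $R>1$. Use the symmetric Dirichlet and normal-inverse-Wishart priors, with fixed hyperparameters, restricted to this box. If all $|x_j|\le X$, then $Z(\mathbf x)$ can be computed to relative error $\varepsilon$ in time*
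$$n\,\big(K(1+X)\log(n/\varepsilon)\big)^{O(K)}.$$

*Proof.* We have $\log P(x|\phi)=\log\sum_ce^{E_c}-\log\sum_ce^{v_c}$, where
$$E_c=v_c+\sum_l\log[\mathbf U_c]_{ll}-\tfrac12|\mathbf U_c(x-\mathbf m_c)|^2-\tfrac d2\log2\pi .$$
On a complex neighborhood of width $1/(C(1+X)^2)$, the extension of $E_c$ satisfies $|E_c|\le C(1+X)^2$ and $|\operatorname{Im}E_c|\le1$. Each $e^{E_c}$ then has real part at least half its modulus. Hence the sum has a holomorphic logarithm, bounded by $C(1+X)^2+\log K$. The same holds for $\sum_ce^{v_c}$.

The log-prior is a linear combination of $\log\sum_ce^{v_c}$, the $\log[\mathbf U_c]_{ll}$ and polynomials. So Assumption 2 holds with $\rho=CK^2(1+X)^2$. ∎

When $X$ is polylogarithmic in $n$, this time is nearly linear for fixed $K$. It remains polynomial in $n/\varepsilon$ for $K=O(\log n/\log\log n)$.

## IV. Nonparametric Uncertain Models

We next allow infinitely many components. The parameter is now a mixing distribution $G$ on $[0,1]$.

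**Assumption 3.** The prior on $G$ is the Dirichlet process with fixed concentration $\alpha>0$ and fixed base density $g_0$. The density $g_0$ is uniform or a Gaussian truncated to $[0,1]$.

### A. Polynomial Kernels

**Theorem IV.1.** *Let Assumption 3 hold and let $L\ge1$. Let $\kappa_1,\dots,\kappa_n$ be nonzero polynomials of degree at most $L$, nonnegative on $[0,1]$, with rational coefficients of at most $\tau$ bits. Then*
$$Z=\mathbb E\prod_{j=1}^nG\kappa_j$$
*can be computed to relative error $\varepsilon$ in time $(n\tau)^{O(1)}(2L\log(n/\varepsilon))^{O(L)}$.*

The proof is in Appendix B. Expanding the product in the moments of $G$ produces up to $\binom{n+L}{L}$ terms, which is polynomial only for bounded $L$. Theorem IV.1 stays polynomial up to $L$ of order $\log n/\log\log n$, and this is the degree that the Gaussian kernel needs.

### B. Gaussian Mixtures

Fix $R>0$ and let
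$$P(x|G)=\int_0^1\frac1{\sqrt{2\pi}}\exp\Big(-\tfrac12\big(x-R(2s-1)\big)^2\Big)\,G(ds).\tag{3}$$
These are all the mixtures of unit-variance Gaussians with means in $[-R,R]$.

**Theorem IV.2.** *Consider the model (3) under Assumption 3. For any $x_1,\dots,x_n\in[-X,X]$, the marginal likelihood can be computed to relative error $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$ and $\exp(X^{3/2})$.*

*Proof.* Let $T=T_0+n/\varepsilon+\exp(X^{3/2})$, where $T_0$ is a large constant, and let $\lambda=\log T$. Apart from a factor that depends only on $x$, the kernel is $\exp(xb-b^2/2)$ with $b=R(2s-1)$.

Since $X\le\lambda^{2/3}$, this function has modulus at most $T^2$ on the complex circle $|b|=\lambda^{1/3}$. It is at least $1/T$ on $[-R,R]$. Take $L=\lceil24\lambda/\log\lambda\rceil$. By Cauchy's estimate, its Taylor polynomial of degree $L$ has error on $[-R,R]$ at most
$$2T^2(R\lambda^{-1/3})^{L}\le2T^2\lambda^{-L/4}\le2T^{-4}.$$
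After rounding the coefficients, we obtain positive polynomials $\kappa_j$ with relative error at most $3T^{-3}$. Replacing all $n$ kernels changes $Z$ by a relative amount at most $\varepsilon/4$.

Theorem IV.1 now applies with accuracy $\varepsilon/4$. Its running time is $T^{O(1)}\lambda^{O(L)}=T^{O(1)}$. ∎

If the data are i.i.d. with $\mathbb E\exp(|x|^{3/2})<\infty$, the Borel–Cantelli lemma gives $\exp(\max_{j\le n}|x_j|^{3/2})\le n$ for all large $n$, almost surely. This covers every sub-Gaussian distribution. Posterior predictive densities and two-sample Bayes factors are ratios of marginal likelihoods, so they have the same guarantee.

A common unknown standard deviation, uniform on a fixed compact subinterval of $(0,\infty)$, can also be included. Indeed, $\log Z$ is $Cn(1+X)^2$-Lipschitz in that parameter, so a grid of polynomial size integrates it out.

## V. Non-Bayesian Social Learning with Mixture Uncertain Models

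At time $t\ge1$, each agent computes the three factors in (1) to relative error $1/(t+1)$. Call the resulting ratio $\widehat\Lambda^i_\theta(t)$, and put $\widehat\Lambda^i_\theta(0)=1$. The agents run (2) with $\widehat\Lambda$ in place of $\Lambda$. The errors telescope, so they do not accumulate.

**Assumption 4.** Each agent is of one of two types.

- (a) It uses the model (3) under Assumption 3. Its distribution $Q^i$ has a density, and $\mathbb E\exp(|\omega^i_1|^{3/2})<\infty$.
- (b) It uses a model satisfying Assumption 2, with $\mathbb E\rho(\omega^i_1)<\infty$. All maximizers of $\mathbb E\log P(\omega^i_1|\phi)$ give the same density.

For type (a), the maximizing density is automatically unique. In both cases call it $p^i_*$. It need not be the density of $Q^i$.

**Theorem V.1.** *Let Assumptions 1 and 4 hold, and let the prior evidence be finite. Almost surely, for every $i$ and $\theta$,*
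$$\lim_{t\to\infty}\mu^i_t(\theta)=\mu_\infty(\theta):=\Big(\prod_{j=1}^m\widetilde\Lambda^j_\theta\Big)^{1/m},\qquad\widetilde\Lambda^j_\theta=\frac{\prod_{r\in\mathbf r^j_\theta}p^j_*(r)}{Z^j(\mathbf r^j_\theta)}.$$
*Almost surely, an agent of type (a) spends time $t^{O(1)}$ per hypothesis at step $t$, for all large $t$.*

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

**Theorem V.2.** *Let Assumption 1 hold. Suppose all agents use the model (3) under Assumption 3, every $Q^i_\theta$ belongs to that model, and every $\mathbf r^i_\theta$ has $n\ge2$ samples. Then*
$$\Pr\{\mu_\infty(\theta)\ge\mu_\infty(\theta^*)\text{ for some }\theta\ne\theta^*\}\le\sum_{\theta\ne\theta^*}\exp\Big(Cm\log^2n-n\sum_{i=1}^mh^2(Q^i_\theta,Q^i)\Big).$$

Suppose every false hypothesis has average squared Hellinger distance at least $\eta$ from the truth. Then
$$n\ge\frac C\eta\Big(\log^2\frac2\eta+\frac1m\log\frac{|\boldsymbol\Theta|}\delta\Big)$$
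gives error probability at most $\delta$. No grid or number of components has to be chosen. Both theorems follow from standard statistical arguments [4], [20], [25], given in Appendix C.

## VI. Conclusion and Future Work

The exponential size of a mixture posterior need not make its marginal likelihood hard to compute. On light-tailed data, Gaussian mixtures of fixed size with bounded parameters take nearly linear time. The univariate Dirichlet process location mixture of Section IV takes polynomial time.

These are complexity results. The exponents are large, the memory grows with the data, and no implementation is reported. The nonparametric theorem does not cover unbounded means, component-specific variances or multivariate data. The multivariate case appears to need a new idea, since polynomials in several variables do not factor into linear terms.

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, 2012.

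[2] A. Nedić, A. Olshevsky and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, 2017.

[3] J. Z. Hare, C. A. Uribe, L. Kaplan and A. Jadbabaie, "Non-Bayesian social learning with uncertain models," *IEEE Trans. Signal Process.*, 2020.

[4] J. Z. Hare, C. A. Uribe, L. Kaplan and A. Jadbabaie, "A general framework for distributed inference with uncertain models," arXiv:2011.10669, 2020.

[5] T. S. Ferguson, "A Bayesian analysis of some nonparametric problems," *Ann. Statist.*, 1973.

[6] A. Y. Lo, "On a class of Bayesian nonparametric estimates: I. Density estimates," *Ann. Statist.*, 1984.

[7] S. Basu and S. Chib, "Marginal likelihood and Bayes factors for Dirichlet process mixture models," *J. Amer. Statist. Assoc.*, 2003.

[8] A. Hairault, C. P. Robert and J. Rousseau, "Evidence estimation in finite and infinite mixture models and applications," preprint, 2022.

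[9] K. M. Borgwardt and Z. Ghahramani, "Bayesian two-sample tests," arXiv:0906.4032, 2009.

[10] A. Belloni and V. Chernozhukov, "On the computational complexity of MCMC-based estimators in large samples," *Ann. Statist.*, 2009.

[11] A. Kalai and S. Vempala, "Efficient algorithms for universal portfolios," *J. Mach. Learn. Res.*, 2002.

[12] W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, "Sampling for Bayesian mixture models: MCMC with polynomial-time mixing," preprint, 2019.

[13] C. Tosh and S. Dasgupta, "Lower bounds for the Gibbs sampler over mixtures of Gaussians," *ICML*, 2014.

[14] S. Lin, B. Sturmfels and Z. Xu, "Marginal likelihood integrals for mixtures of independence models," *J. Mach. Learn. Res.*, 2009.

[15] H. Nakayama et al., "Holonomic gradient descent and its application to the Fisher–Bingham integral," *Adv. Appl. Math.*, 2011.

[16] D. Novikov and S. Yakovenko, "Redundant Picard–Fuchs system for Abelian integrals," *J. Differential Equations*, 2001.

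[17] A. Bostan, P. Lairez and B. Salvy, "Creative telescoping for rational functions using the Griffiths–Dwork method," *ISSAC*, 2013.

[18] D. V. Chudnovsky and G. V. Chudnovsky, "Computer algebra in the service of mathematical physics and number theory," in *Computers in Mathematics*, 1990.

[19] J. Huggins, R. P. Adams and T. Broderick, "PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference," *NeurIPS*, 2017.

[20] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, 2001.

[21] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, 1983.

[22] D. M. Cifarelli and E. Regazzini, "Distribution functions of means of a Dirichlet process," *Ann. Statist.*, 1990.

[23] E. Regazzini, A. Lijoi and I. Prünster, "Distributional results for means of normalized random measures with independent increments," *Ann. Statist.*, 2003.

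[24] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[25] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, 1966.

[26] J. F. C. Kingman, *Poisson Processes*, Oxford, 1993.

[27] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

## Appendix A: Proof of Proposition III.1

Put $\eta=2^{-N-3}/k$ and $g=f+\eta\sum_lx_l^D$. Let $F$ range over all faces of the cube, including the cube itself and its vertices. Let $x^a$ range over the monomials in the free coordinates of $F$ with degree $|a|\le kD$. Define
$$y_j(F,a)=\frac1{j!}\int_Fx^ag^j,$$
where integration over a vertex means evaluation. The vector $\mathbf y_j$ has at most $3^k\binom{kD+k}{k}=D^{O(k)}$ entries, and $\mathbf y_0$ is explicit.

**Lemma A.1.** *In time $(D^k\tau N)^{O(1)}$ one can compute matrices $\mathbf R$ and $\mathbf T$, with $\mathbf T$ triangular and with nonnegative diagonal, such that*
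$$\big((j+1)\mathbf I+\mathbf T\big)\mathbf y_{j+1}=\mathbf R\,\mathbf y_j\qquad(j\ge0).$$

*Proof.* Fix $(F,a)$, restrict $g$ to $F$, and let $l$ run over the free coordinates. The polynomial $\tilde g=g-\frac1D\sum_lx_l\partial_lg$ has degree at most $D-1$. Also,
$$\partial_lg=\eta Dx_l^{D-1}+(\text{terms of degree at most }D-2).$$
So a monomial divisible by some $x_l^{D-1}$ equals a multiple of $\partial_lg$ plus terms of smaller total degree. Apply this reduction to $\tilde gx^a$, one degree at a time. After at most $(k+1)D$ rounds,
$$\tilde gx^a=\sum_l\tilde h_l\,\partial_lg+r,$$
where $\deg\tilde h_l\le|a|$ and every exponent in $r$ is at most $D-2$. Over a common denominator, each round adds $(D^k\tau N)^{O(1)}$ bits to the coefficients.

With $h_l=x_lx^a/D+\tilde h_l$, we have $gx^a=\sum_lh_l\partial_lg+r$. Multiply by $g^j/j!$ and integrate by parts. Writing $e_j=g^j/j!$,
$$(j+1)y_{j+1}(F,a)+\int_F\Big(\sum_l\partial_lh_l\Big)e_{j+1}-\sum_l\Big(\int_{F\cap\{x_l=1\}}-\int_{F\cap\{x_l=0\}}\Big)h_le_{j+1}=\int_Fr\,e_j .$$

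The right side is a combination of entries of $\mathbf y_j$. On the two boundary faces, $h_l$ has degree at most $|a|$, so the boundary terms are combinations of entries of $\mathbf y_{j+1}$ on smaller faces. Finally,
$$\sum_l\partial_lh_l=\frac{|a|+\dim F}{D}\,x^a+(\text{terms of degree less than }|a|).$$
Ordering the indices by $\dim F$ and then by $|a|$ makes $\mathbf T$ triangular, with diagonal entries $(|a|+\dim F)/D$. ∎

*Proof of Proposition III.1.* On the cube, $|e^g-e^f|\le2^{-N-2}|e^f|$ and $|g|\le H+1$. For a suitable $J=O(H+N)$,
$$\Big|e^g-\sum_{j\le J}\frac{g^j}{j!}\Big|\le2^{-N-2}e^{-H}\le2^{-N-2}|e^f|.$$
It therefore suffices to compute $\sum_{j\le J}\int pg^j/j!$ exactly. This is a known linear combination of the entries of $\sum_{j\le J}\mathbf y_j$.

By Lemma A.1, $(j+1)\mathbf I+\mathbf T$ is invertible. Each step thus multiplies the pair $(\mathbf y_j,\sum_{j'\le j}\mathbf y_{j'})$ by a matrix of size $D^{O(k)}$. Over a common denominator, its entries have $(D^k\tau N\log H)^{O(1)}$ bits.

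Multiply these $J$ matrices along a balanced binary tree. Each of the $O(\log J)$ levels holds $J(D^k\tau N\log H)^{O(1)}$ bits. Quasi-linear integer multiplication gives the stated time. ∎

## Appendix B: Proof of Theorem IV.1

We use three standard facts.

- **Gamma process** [5], [26]. Let $\Gamma$ assign independent $\mathrm{Gamma}(\alpha\int_Eg_0,1)$ masses to disjoint sets $E$. Then $G=\Gamma/\Gamma[0,1]$ is the Dirichlet process and is independent of $\Gamma[0,1]$. If $u$ is a complex polynomial with $\operatorname{Re}u>0$ on $[0,1]$, then
$$\mathbb E\,e^{-\Gamma(u-1)}=\mathcal L(u):=\exp\Big(-\alpha\int_0^1\operatorname{Log}u(s)\,g_0(s)\,ds\Big).\tag{4}$$
- **Markov's inequality.** A polynomial of degree at most $L$ satisfies $\|\kappa'\|\le2L^2\|\kappa\|$. If it is nonnegative, it follows that $\int_0^1\kappa\ge\|\kappa\|/(8L^2)$.
- **Coefficient bounds.** The coefficients of such a polynomial are at most $C^L\|\kappa\|$. If $u(s)=w_0\prod_{l=1}^L(1-\xi_ls)$ and $\mathsf M=|w_0|\prod_l\max(1,|\xi_l|)$, its coefficient vector satisfies $\mathsf M\le|u|\le2^L\mathsf M$. The first inequality is Landau's.

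Rescale so that $\int_0^1\kappa_j=1$. Let $G^*$ maximize $\prod_jG\kappa_j$ over probability measures, with value $Z^*$.

**Lemma B.1.** $Z\ge Z^*\exp(-CL\log(2nL))$.

*Proof.* Let $G'=(1-\frac1{2n})G^*+\frac1{2n}\mathrm{Leb}$. Then $G'\kappa_j\ge\|\kappa_j\|/(16nL^2)$. By Carathéodory's theorem, we may replace $G'$ by a probability measure with at most $L+1$ atoms and the same first $L$ moments.

Divide $[0,1]$ into intervals of length $\delta=1/\lceil C_1n^2L^4\rceil$, with $C_1$ large. Consider the event that $G'(E)\le\Gamma(E)\le G'(E)+\delta$ for each interval $E$ charged by $G'$, and that the rest of $[0,1]$ has $\Gamma$-mass at most $\delta$.

A gamma density with shape in $[\delta/C,1]$ is at least $\delta/C'$ on $(0,2]$, for a constant $C'$. Also $\Pr\{\Gamma[0,1]\le\delta\}\ge\delta^\alpha/C$. By independence, the event has probability at least $(\delta^2/C)^{L+1}\delta^\alpha/C$.

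On this event, $\Gamma\kappa_j\ge G'\kappa_j-2L^2\delta\|\kappa_j\|$ and $\Gamma[0,1]\le1+(L+2)\delta$. Hence $G\kappa_j\ge(1-\frac1{2n})^2G^*\kappa_j$ for every $j$, and the product is at least $Z^*/4$. ∎

*Proof of Theorem IV.1.* Put
$$N=\big\lceil C_0\big(L\log(2nL)+\log(1/\varepsilon)\big)\big\rceil .$$
The constant $C_0$ is chosen last, and no other constant depends on it. Call a quantity *moderate* if it is at most $(nN2^L)^C$. Its logarithm is then at most $CN$. We identify polynomials of degree at most $L$ with their coefficient vectors.

**Step 1: Center the likelihood.** Differentiating at $G^*$ toward a point mass shows that $c_j^*=1/(nG^*\kappa_j)$ satisfies $\sum_jc_j^*\kappa_j\le1$ on $[0,1]$. Also $c_j^*\ge1/(8nL^2)$.

Maximize $\sum_j\log c_j$ subject to $c_j\ge1/(16nL^2)$ and to $\sum_jc_j\kappa_j(s)\le1$ at all multiples $s\in[0,1]$ of $1/(8nL^2)$. By Markov's inequality, every feasible point has $\|\sum_jc_j\kappa_j\|\le(1-\frac1{8n})^{-1}$. The feasible polytope lies in $[0,2]^n$ and contains a cube of side $1/(16nL^2)$. The ellipsoid method [27] therefore finds a feasible point within $1$ of the optimum in polynomial time.

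Multiply that point by $(1-\frac1{8n})(1-\frac1{4n})$. The resulting $c_j$ satisfy
$$\bar u:=1-\sum_jc_j\kappa_j\ge\frac1{4n}\ \text{ on }[0,1],\qquad\prod_jc_j\ge\frac1{2e\,n^nZ^*}.$$

Let $Y=(\int s^l\,\Gamma(ds))_{l=0}^L$. For $y\in\mathbb R^{L+1}$, define
$$z_j(y)=c_j\langle\kappa_j,y\rangle-1,\qquad\Psi(y)=\prod_j(1+z_j)e^{-z_j}.$$
Let $\nu$ be the law of $Y$ weighted by $e^{\Gamma(1-\bar u)}$. On its support, $z_j\ge-1$ and $0\le y_l\le y_0$. By (4),
$$\int e^{-\langle\zeta,y\rangle}\nu(dy)=\mathcal L(\bar u+\zeta)\quad\text{whenever }\operatorname{Re}(\bar u+\zeta)>0\text{ on }[0,1].\tag{5}$$
Taking $\zeta$ to be the constant $-1/(8n)$ gives
$$\nu\{y_0\ge b\}\le(8n)^\alpha e^{-b/(8n)}\qquad(b\ge0).\tag{6}$$

Since $\mathbb E\prod_j\Gamma\kappa_j=(\alpha)_nZ$, we have
$$I:=\int\Psi\,d\nu=e^n(\alpha)_n\Big(\prod_jc_j\Big)Z\ge\frac\alpha{2en}\cdot\frac Z{Z^*}\ge e^{-N/4}.$$
Here we used $(\alpha)_n\ge(\alpha/n)(n/e)^n$ and Lemma B.1. It now suffices to compute $I$ with additive error $e^{-N/2}$.

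**Step 2: Replace $\Psi$ by a polynomial times a Gaussian.** Put
$$q(y)=|z(y)|^2+\frac{|y|^2}{(8n(L+1))^2}.$$
For $b>-1$ we have $b-\log(1+b)\ge b^2/(2+2|b|)$. So on the support of $\nu$,
$$0\le\Psi\le\exp\Big(-\frac{|z|^2}{2+2|z|}\Big).$$
If $q>64N^2$ there, then either $|z|>4N$, in which case $\Psi\le e^{-N}$, or $y_0>32nN$. By (6),
$$\int_{q>64N^2}\Psi\,d\nu\le2(8n)^\alpha e^{-N}.\tag{7}$$

Let $J=512N^2$ and $\chi=e^{-4q}\sum_{l\le J}(4q)^l/l!$. This is the probability that a Poisson variable of mean $4q$ is at most $J$. Chernoff's bound gives
$$\chi\le2^Je^{-2q},\qquad1-\chi\le2^{-J}e^{4q}.$$
In particular, $1-\chi\le e^{-N}$ when $q\le64N^2$.

Let $W_0$ be the Taylor polynomial of $\Psi$ in $z$, at $z=0$, of total degree $2J$. For complex $b$ we have $|(1+b)e^{-b}|\le e^{|b|^2/2}$. Apply Cauchy's estimate to $\prod_j(1+\lambda z_j)e^{-\lambda z_j}$ on the circle $|\lambda|=2$. This gives $|\Psi-W_0|\le2^{-2J}e^{2q}$ for every $y$, and hence $|\Psi-W_0|\chi\le2^{-J}$.

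Set $F=W_0\chi$. Combining these bounds with (6) and (7),
$$\int|\Psi-F|\,d\nu\le4(8n)^\alpha e^{-N}.\tag{8}$$

We have $F=We^{-4q}$, where $W$ is a polynomial in $y$ of degree $O(N^2)$. Since $\|c_j\kappa_j\|\le1$, the affine forms $z_j$ have moderate coefficients. The absolute coefficients of $W$ therefore sum to at most $e^{CN^3}$. To compute $W_0$, multiply the $n$ power series in $\lambda$, truncating at degree $2J$, and set $\lambda=1$. This takes time $(n\tau)^{O(1)}N^{O(L)}$.

**Step 3: Invert the Laplace transform.** Write $4q(y)=(y-\bar y)^\top S(y-\bar y)+4q(\bar y)$. Both $S$ and $S^{-1}$ have moderate norm, and $|\bar y|$ is moderate because $q(\bar y)\le q(0)=n$. Choose a moderate integer $B$ that bounds $8n(L+1)$, $|\bar y|$, and the norms of $4S$ and $S^{-1}$.

Completing the square gives
$$\widehat F(\zeta):=\int F(y)e^{\langle\zeta,y\rangle}dy=V(\zeta)\exp\big(\langle\zeta,\bar y\rangle+\tfrac14\zeta^\top S^{-1}\zeta\big),$$
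$$V(\zeta)=\frac{\pi^{(L+1)/2}e^{-4q(\bar y)}}{\sqrt{\det S}}\ \mathbb E\,W\big(\bar y+\tfrac12S^{-1}\zeta+\mathcal N\big),$$
where $\mathcal N$ is centered Gaussian with covariance $S^{-1}/2$. The polynomial $V$ has degree $O(N^2)$, and its absolute coefficients sum to at most $e^{CN^3}$. Apart from the scalar in front, its coefficients are rational and computable in time $(n\tau)^{O(1)}N^{O(L)}$.

Write $\zeta=a+\mathrm iv$. If $|a|\le1/B$, then $\operatorname{Re}(\bar u+\zeta)\ge1/(8n)$ on $[0,1]$, so $|\mathcal L(\bar u+\zeta)|\le(8n)^\alpha$. For every such $a$, Fourier inversion, Fubini's theorem and (5) give
$$\int F\,d\nu=(2\pi)^{-L-1}\int\widehat F(a+\mathrm iv)\,\mathcal L(\bar u+a+\mathrm iv)\,dv.\tag{9}$$

We average (9) over $a$, so that the integral runs over a full-dimensional set of complex polynomials. Let $\gamma$ be the centered Gaussian density with covariance $(BN^3)^{-2}\mathbf I$, and let
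$$\mathcal U=\{\zeta:|a|\le1/B,\ |v|\le BN^3\},\qquad\mathcal Q=\tfrac14B^2N^6|a|^2+|v|^2/B.$$
The exponent of $\gamma(a)\widehat F(\zeta)$ has real part at most
$$-\tfrac12B^2N^6|a|^2+B|a|+B|a|^2-|v|^2/B\le1-\mathcal Q.$$
Since $|\zeta|^2\le B\mathcal Q$, its remaining factors have modulus at most $e^{CN^3+\mathcal Q/3}$. Outside $\mathcal U$ we have $\mathcal Q\ge N^6/4$. Therefore
$$\int_{\mathbb C^{L+1}}\gamma|\widehat F|\le e^{CN^3},\qquad\int_{\mathcal U^c}\gamma|\widehat F|\le e^{-N^5}.\tag{10}$$
Also, $\gamma$ gives mass at most $e^{-N^5}$ to $\{|a|>1/B\}$. It follows that
$$\int F\,d\nu=(2\pi)^{-L-1}\int_{\mathcal U}\gamma(a)\widehat F(\zeta)\mathcal L(\bar u+\zeta)\,da\,dv+O(e^{-N^4}).\tag{11}$$

**Step 4: Use the roots as coordinates.** For $w\in\mathbb C^{L+1}$ with $w_0\ne0$, put
$$u_w(s)=w_0\prod_{l=1}^L(1-s+w_ls).$$
Almost every polynomial of degree at most $L$ has exactly $L!$ preimages. The real Jacobian of this map is
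$$\Delta(w)=|w_0|^{2L}\prod_{1\le l<l'\le L}|w_l-w_{l'}|^2 .$$

Suppose $u_w\in\bar u+\mathcal U$. Then no $w_l$ lies in $(-\infty,0]$. The functions $\operatorname{Log}u_w(s)$ and $\operatorname{Log}w_0+\sum_l\operatorname{Log}(1-s+w_ls)$ are continuous logarithms of $u_w$ that agree at $s=0$. Hence they coincide, and
$$\mathcal L(u_w)=w_0^{-\alpha}\prod_{l=1}^Le^{-\alpha U(w_l)},\qquad U(b)=\int_0^1\operatorname{Log}(1-s+bs)\,g_0(s)\,ds.\tag{12}$$

For these $w$, Landau's inequality bounds
$$\mathsf M(w)=|w_0|\prod_{l=1}^L\max(1,|1-w_l|)$$
by a moderate integer $B_1$. Both $|u_w(0)|=|w_0|$ and $|u_w(1)|=\prod_{l=0}^L|w_l|$ are at least $1/(8n)$. So for $l\ge1$,
$$(8n2^LB_1)^{-1}\le|w_l|\le1+8nB_1 .$$

Every coordinate $w_0,\dots,w_L$ thus lies in one of the square annuli
$$2^j\le\max(|\operatorname{Re}b|,|\operatorname{Im}b|)\le2^{j+1},\qquad|j|\le CN.$$
Cut annulus $j$ into squares of side $2^j/16$. There are $O(N)$ squares in all. Give each square the concentric disc of radius $2^j/4$.

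We claim that $b^{-\alpha}$ and $e^{-\alpha U(b)}$ continue holomorphically from the interior of each square to its disc, with modulus at most $e^{CN}$. For $b^{-\alpha}$ this holds because the disc stays at distance at least $2^{j-1}$ from $0$. For $U$ there are two cases.

- If the disc misses $(-\infty,0]$, then $U$ is holomorphic there, and $|U(b)|\le C\log(2+|b|)\le CN$.
- Otherwise the disc lies in the left half-plane, so $p=1/(1-b)$ has $|p|\le1$. Let $G_0$ be an entire antiderivative of $g_0$. Integration by parts gives
$$U(b)=\big(G_0(1)-G_0(p)\big)\operatorname{Log}b-\int_0^1\frac{G_0(s)-G_0(p)}{s-p}\,ds.\tag{13}$$
 The integral is entire in $p$. Continuing the logarithm continues $U$, with modulus at most $CN$.

This proves the claim. On each square, the Taylor polynomials of degree $N^4$ at its center approximate these two functions within $e^{CN}4^{-N^4}$. Rational polynomials with this accuracy are computable in time $N^{O(1)}$ by Cauchy's formula. To evaluate $U$, use its power series when $|1-b|\le1/2$, and (13) otherwise.

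Call a product of $L+1$ squares a *box*. On each box, let $\mathcal L'(w)$ be the product of the polynomials approximating the factors in (12). Then $|\mathcal L'|\le e^{CN^2}$ on the box, and
$$|\mathcal L'(w)-\mathcal L(u_w)|\le e^{-N^4}\quad\text{whenever }u_w\in\bar u+\mathcal U .$$

Within a box, $\mathsf M$ differs from its value at the center by a factor of at most $2^{L+1}$. Keep the boxes whose centers have $\mathsf M\le2^{L+1}B_1$. They contain every preimage of $\bar u+\mathcal U$, and $|u_w|\le2^L\mathsf M(w)$ is moderate on all of them.

With $\zeta=u_w-\bar u$, define
$$I'=\frac{(2\pi)^{-L-1}}{L!}\sum_{\text{kept boxes}}\int\gamma(\operatorname{Re}\zeta)\,\widehat F(\zeta)\,\mathcal L'(w)\,\Delta(w)\,dw.\tag{14}$$
Change variables and use (10). The part with $\zeta\in\mathcal U$ differs from the integral term in (11) by at most $e^{CN^3-N^4}$. The remaining part has modulus at most $e^{CN^2-N^5}$. Hence $I'=\int F\,d\nu+O(e^{-N})$.

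**Step 5: Integrate on each box.** Rescale a kept box to $[0,1]^{2L+2}$. Apart from a common computable scalar, the integrand in (14) has the form $pe^f$, where $p$ and $f$ are polynomials in the real coordinates. Their coefficients are complex rationals of $(n\tau N)^{O(1)}$ bits. The degree of $p$ is $O(N^5)$, and that of $f$ is at most $2L+2$. Since $u_w$ is moderate on the box, so is $|f|$.

Apply Proposition III.1 with accuracy $2^{-N^4}$. By (10), the total error in (14) is at most $2^{-N^4}e^{CN^3}$. Each box takes time $(n\tau)^{O(1)}N^{O(L)}$, and there are at most $(CN)^{L+1}$ boxes.

Together with (8), this gives $I$ within $e^{-N/2}$ when $C_0$ is large. Since $N\le(2L\log(n/\varepsilon))^{O(1)}$, the running time is as stated. ∎

## Appendix C: Proofs of Theorems V.1 and V.2

*Proof of Theorem V.1.* Fix an agent. Its parameter space is the cube, or the probability measures on $[0,1]$ with the weak topology. Either space is compact and metrizable, and the prior charges every nonempty open set.

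The function $\log P(\omega|\phi)$ is continuous in $\phi$. Its modulus is bounded by $\rho(\omega)$ or by $C(1+\omega^2)$. By the uniform strong law, the average log-likelihood converges uniformly to $\mathbb E\log P(\omega|\phi)$, almost surely. The posterior mass outside any open neighborhood of the maximizers therefore tends to zero, as in [25].

For type (a), strict concavity of the logarithm shows that two maximizing mixtures agree $Q^i$-almost everywhere. They are entire functions that agree on a set of positive Lebesgue measure, so they are equal.

By (1), $\Lambda^i_\theta(t)$ is the posterior mean of $P(\mathbf r^i_\theta|\phi)/Z^i(\mathbf r^i_\theta)$ given $\boldsymbol\omega^i_{1:t}$. This function is continuous and equals $\widetilde\Lambda^i_\theta$ on the maximizers. Hence both $\Lambda^i_\theta(t)$ and $\widehat\Lambda^i_\theta(t)$ converge to $\widetilde\Lambda^i_\theta\in(0,\infty)$.

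Let $\mathbf d_t$ have entries $\log\widehat\Lambda^i_\theta(t)-\log\widehat\Lambda^i_\theta(t-1)$. Then $\mathbf d_t\to0$ and
$$\log\boldsymbol\mu_t(\theta)=\sum_{s=1}^t\mathbf A^{t-s}\mathbf d_s .$$
By Assumption 1, $\mathbf A^t$ converges geometrically to $\frac1m\mathbf 1\mathbf 1^\top$. Replacing each power by this limit changes the sum by $o(1)$. The new sum telescopes to $\frac1m\sum_j\log\widehat\Lambda^j_\theta(t)$ in every coordinate, which proves the limit.

The running time follows from Theorem IV.2 and the remark after its proof. ∎

*Proof of Theorem V.2.* Fix an agent, and let $q$ and $q_\theta$ be the densities of $Q^i$ and $Q^i_\theta$. Here $p_*=q$. Since $Z$ is a probability density, $\mathbb E[1/\widetilde\Lambda_{\theta^*}]=1$. Thus $\mathbb E\,\widetilde\Lambda_{\theta^*}^{-1/2}\le1$.

For $\theta\ne\theta^*$, let $r_1,\dots,r_n$ be the evidence and $X=\max_j|r_j|$. Repeat the Taylor approximation of Theorem IV.2 using the circle $|b|=2R$. Degree $L=\lceil C(\log n+X)\rceil$ gives relative error at most $1/(4n)$. Lemma B.1 then yields
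$$\log\frac{\prod_jq_\theta(r_j)}{Z(\mathbf r_\theta)}\le CL\log(2nL)\le C'\log^2n+\frac{X^2}2 .$$
Using $e^{X^2/4}\le\sum_je^{r_j^2/4}$, we obtain
$$\mathbb E\,\widetilde\Lambda_\theta^{1/2}\le e^{C\log^2n}\,n\Big(\int\sqrt{qq_\theta}\Big)^{n-1}\int\sqrt{q(x)q_\theta(x)}\,e^{x^2/4}dx .$$
The last integral is bounded by a constant depending on $R$. Hence
$$\mathbb E\,\widetilde\Lambda_\theta^{1/2}\le\exp\big(C\log^2n-nh^2(Q^i_\theta,Q^i)\big).$$

By Markov's inequality for probabilities and the independence of the evidence,
$$\Pr\{\mu_\infty(\theta)\ge\mu_\infty(\theta^*)\}\le\prod_{i=1}^m\mathbb E\big[(\widetilde\Lambda^i_\theta)^{1/2}\big]\,\mathbb E\big[(\widetilde\Lambda^i_{\theta^*})^{-1/2}\big].$$
Summing over $\theta\ne\theta^*$ completes the proof. ∎
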